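\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}

\title{A Short Proof of Global Wellposedness, and a Corrected Continuity Theorem, for a Reaction-Diffusion Epidemic Model with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the controlled SIR model with noncompliance of Bongarti, Parkinson and Wang. We give a short proof of their global existence theorem, for bounded nonnegative data on a bounded Lipschitz domain of any dimension, with arbitrary positive diffusion coefficients. The proof takes place in the supremum norm and needs no duality estimate, maximal regularity or Lyapunov functional. We then show that their theorem on weak-to-strong continuity of the control-to-state map is false as stated, as is the general existence of optimal controls deduced from it. We determine exactly when weakly convergent controls produce the expected limit state. We recover existence of optimal controls when the infectivity control lies in a compact set or is sufficiently expensive. Finally, we give a brief proof of their first-order optimality system under their sign assumption on the cost.
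\end{abstract}

\section{Introduction}

Measures such as masking and distancing slow an epidemic only to the extent that people follow them, and refusal to follow them can itself be contagious. Parkinson and Wang \cite{PW} model the two contagions by six reaction-diffusion equations. Bongarti, Parkinson and Wang \cite{BPW} add three controls and state three principal results. These are global existence of bounded solutions (Theorem 2.2, in the numbering of their arXiv version), weak-to-strong continuity of the control-to-state map with the resulting existence of optimal controls (Theorem 3.2 and Proposition 3.3), and a first-order optimality system (Theorem 3.12). All three depend on an $L^\infty$ bound, which is delicate because the reactions are quadratic and the diffusion coefficients differ.

There are three established routes to such a bound. The one taken in \cite{BPW,PW} is the duality method \cite{HMP,Morgan,Pierre}. It combines maximal $L^p$ regularity with a chain of auxiliary problems to obtain $L^p$ bounds, then applies parabolic regularity and a Sobolev embedding. A second route builds polynomial energies of high degree with inductively chosen coefficients, and again passes from $L^p$ to $L^\infty$. In the form given by Fitzgibbon, Morgan, Tang and Yin \cite{FMTY}, it covers weak solutions of the present system on Lipschitz domains. The third route, and the closest to this paper, is due to Kanel \cite{K84,K90} and was developed by Souplet \cite{Souplet} and by Fellner, Morgan and Tang \cite{FMT}. It bounds the total population by the Laplacian of a bounded function and interpolates between $C^0$, $C^1$ and $C^2$ norms. Quadratic growth is critical for this interpolation, so these works add either an entropy inequality or a H\"older estimate for an equation with measurable coefficients. The recent short proof of Bouton, Desvillettes and Dietert \cite{BDD} treats a reversible chemical system in dimension at most three, and also relies on entropy.

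We keep Kanel's auxiliary function and his idea of bounding the supremum by a smaller power of itself. The remaining steps are replaced by one use of Duhamel's formula, which bounds each population by the square root of an \emph{upper} bound for its own reaction term. The quadratic loss terms can then be discarded. If $M$ is the supremum of the solution, three applications give the bounds $M^{1/2}$, $M^{3/4}$ and $M^{7/8}$, which finishes the proof.

The continuity theorem of \cite{BPW} cannot be reproved as stated, because it is false. The infection rate is quadratic in one control, and oscillations of that control leave an extra term in the limit equation. We compute this term and give the correct statement. The mechanism is the classical one behind relaxed controls \cite{Warga}.

After recalling the model, we prove global existence in section \ref{sec:global}. Section \ref{sec:control} treats continuity, existence of optimal controls and optimality conditions. Section \ref{sec:example} exhibits a problem with no optimal control, and section \ref{sec:end} describes what remains open.

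\subsection{The Model}

The compliant susceptible, infectious and recovered densities are $S,I,R$, and their noncompliant counterparts are $S^*,I^*,R^*$. With $N^*=S^*+I^*+R^*$ and $I_M=(1-\alpha)I+I^*$, the system of \cite{BPW} is
\begin{equation}\label{model}
\begin{aligned}
(\partial_t-d_1\Delta)S&=\xi b-\beta(1-\alpha)SI_M-(\overline\mu-\mu)SN^*+\nu S^*-\delta S,\\
(\partial_t-d_2\Delta)I&=\beta(1-\alpha)SI_M-\gamma I-(\overline\mu-\mu)IN^*+\nu I^*-\delta I,\\
(\partial_t-d_3\Delta)R&=\gamma I-(\overline\mu-\mu)RN^*+\nu R^*-\delta R,\\
(\partial_t-d_4\Delta)S^*&=(1-\xi)b-\beta S^*I_M+(\overline\mu-\mu)SN^*-\nu S^*-\delta S^*,\\
(\partial_t-d_5\Delta)I^*&=\beta S^*I_M-\gamma I^*+(\overline\mu-\mu)IN^*-\nu I^*-\delta I^*,\\
(\partial_t-d_6\Delta)R^*&=\gamma I^*+(\overline\mu-\mu)RN^*-\nu R^*-\delta R^*.
\end{aligned}
\end{equation}
It is posed on $Q_T=\Omega\times(0,T)$ with zero flux boundary conditions, where $\Omega\subset\mathbb R^n$ is a bounded, connected Lipschitz domain and $T>0$ is arbitrary. The constants $d_i,\beta,\gamma,\delta,\overline\mu,\overline\nu$ are positive and $\xi\in[0,1]$. The birth rate $b(x)$ and the initial data are nonnegative and bounded. The control $u=(\alpha,\mu,\nu)$ is a measurable function of $(x,t)$ with values in $[0,1]\times[0,\overline\mu]\times[0,\overline\nu]$. These assumptions hold throughout.

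\section{Global wellposedness with fixed controls}\label{sec:global}

Write $y=(S,I,R,S^*,I^*,R^*)$ and $D=\operatorname{diag}(d_i)$, and let $F(y,u)$ be the right side of \eqref{model}. For use in section \ref{sec:control}, we allow an extra infection term with a measurable coefficient $\sigma(x,t)\in[0,1]$:
\begin{equation}\label{sys}
y_t-D\Delta y=F(y,u)+\sigma E(y),\qquad y(0)=y_0,\qquad E(y)=\beta SI\,(-1,1,0,0,0,0).
\end{equation}
System \eqref{model} is the case $\sigma=0$. We denote the components of $F+\sigma E$ by $f_1,\dots,f_6$.

Here $\Delta$ is the self-adjoint Neumann Laplacian on $L^2(\Omega)$, and we put $P_s=e^{s\Delta}$. We use two standard properties of this scalar semigroup \cite{Davies,Ouhabaz}.
\begin{itemize}
\item[(P1)] $P_s$ preserves nonnegativity and constants, and is a contraction on every $L^q(\Omega)$. If $v\ge0$ and $v\not\equiv0$, then $P_sv>0$ a.e.\ for $s>0$.
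\item[(P2)] $\|\Delta P_sv\|_{L^\infty(\Omega)}\le c_\Omega\, s^{-1}\|v\|_{L^\infty(\Omega)}$ for $0<s\le1$.
\end{itemize}
Property (P2) is the adjoint form of analyticity of $P_s$ on $L^1(\Omega)$; see \cite{CKO} for Lipschitz domains. On a rectangle it follows by reflection and differentiation of the Gaussian. Remark \ref{rem:weak} shows that less would suffice.

By the solution of $v_t-d\Delta v=g$, $v(0)=v_0$, with $v_0\in L^2(\Omega)$ and $g\in L^2(Q_T)$, we mean
\begin{equation}\label{duhamel}
v(t)=P_{dt}v_0+\int_0^tP_{d(t-t')}g(t')\,dt'.
\end{equation}
Equivalently, $v\in C([0,T];L^2(\Omega))$ and, for every $t$, the integral $\int_0^tv$ lies in the domain of $\Delta$ and
\begin{equation}\label{integrated}
v(t)=v_0+d\Delta\int_0^tv+\int_0^tg.
\end{equation}
This equivalence holds for any generator of a $C_0$-semigroup \cite[Proposition 3.1.16]{ABHN}. A \emph{solution} of \eqref{sys} on $[0,\tau]$ is a bounded function satisfying each equation in this sense. Classical solutions as defined in \cite{BPW,Pierre} are solutions on compact subintervals of their interval of existence, so our bounds apply to them. Conversely, on a smooth domain every solution is classical by linear theory, since its right side is bounded.

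Below, $C$ depends only on $\Omega$, $T$, the parameters, $\|b\|_{L^\infty}$ and $\|y_0\|_{L^\infty}$, and stays bounded as $T\to0$. It never depends on $u$, $\sigma$ or $\tau\le T$. We begin with the usual local theory.

\begin{lem}\label{local}
Solutions of \eqref{sys} are unique. A nonnegative solution exists for a time that depends only on the parameters, $\|b\|_{L^\infty}$ and an upper bound for $y_0$.
\end{lem}

\begin{proof}
Uniqueness follows from (P1) and Gronwall's inequality, since the $f_i$ are locally Lipschitz in $y$. Suppose $0\le y_{0,i}\le m-1$. Every negative term in $f_i$ contains the factor $y_i$, so there is $L$ with $f_i+Ly_i\ge0$ for $y\in[0,m]^6$. Adding $Ly_i$ to both sides turns \eqref{sys} into
\begin{equation}\label{shift}
y_i(t)=e^{-Lt}P_{d_it}y_{0,i}+\int_0^te^{-L(t-t')}P_{d_i(t-t')}(f_i+Ly_i)(t')\,dt'.
\end{equation}
For small $\tau=\tau(m)$, the right side maps the set of measurable functions $Q_\tau\to[0,m]^6$ into itself and is a contraction in the supremum norm.
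\end{proof}

Now let $y\ge0$ be a solution on $[0,\tau]$, and put
\[
Y=\sum_iy_i,\qquad d=\max_id_i,\qquad K=\|Y(0)\|_{L^\infty}+T\|b\|_{L^\infty}.
\]
The next lemma is Kanel's construction, as presented in \cite{FMT,Souplet}.

\begin{lem}\label{potential}
There is a function $V$ on $Q_\tau$, with each $V(t)$ in the domain of $\Delta$, such that
\[
0\le V\le dKT\qquad\text{and}\qquad Y\le K-\Delta V.
\]
\end{lem}

\begin{proof}
Let $Z$ solve $Z_t-d\Delta Z=\sum_if_i$ with $Z(0)=Y(0)$. Since $\sum_if_i=b-\delta Y\le b$, we have $Z\le K$. Hence
\[
V(t):=\int_0^t\Big(dZ-\sum_id_iy_i\Big)\le dKT.
\]
Subtracting the identities \eqref{integrated} for $y_1,\dots,y_6$ from the one for $Z$ gives $\Delta V=Z-Y\le K-Y$. It also gives $V_t-d\Delta V=\sum_i(d-d_i)y_i\ge0$. As $V(0)=0$, we conclude that $V\ge0$.
\end{proof}

The following estimate is the key step. It requires no lower bound on $f_i$.

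\begin{lem}\label{root}
If $f_i\le\Lambda$ on $Q_\tau$ for some index $i$ and some constant $\Lambda\ge1$, then $y_i\le C\sqrt\Lambda$ on $Q_\tau$.
\end{lem}

\begin{proof}
Put $s=\Lambda^{-1/2}$ and $h=s/d_i$, so that $h\Lambda=\sqrt\Lambda/d_i$. For $t\le h$, formula \eqref{duhamel} gives $y_i(t)\le K+h\Lambda$. For $t>h$, start \eqref{duhamel} at time $t-h$, and use $y_i\le Y$, lemma \ref{potential} and (P2):
\[
y_i(t)\le P_sY(t-h)+h\Lambda\le K-\Delta P_sV(t-h)+h\Lambda\le K+\big(c_\Omega dKT+d_i^{-1}\big)\sqrt\Lambda.\qedhere
\]
\end{proof}

\begin{theorem}[\bf Global existence]\label{global}
For every $T>0$, system \eqref{sys}, and in particular \eqref{model}, has a unique solution on $[0,T]$. It satisfies $0\le y_i\le C$, with $C$ independent of $u$ and $\sigma$.
\end{theorem}

\begin{proof}
Let $y\ge0$ be a solution on $[0,\tau]$ and put $M=1+\max_i\|y_i\|_{L^\infty(Q_\tau)}$. Discard the negative terms in the $f_i$ and apply lemma \ref{root} in three rounds:
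\begin{alignat*}{2}
f_1,f_3&\le CM &\quad\Longrightarrow\quad S,R&\le CM^{1/2},\\
f_2,f_4,f_6&\le CM(1+S+R)\le CM^{3/2} &\quad\Longrightarrow\quad I,S^*,R^*&\le CM^{3/4},\\
f_5&\le CM(I+S^*)\le CM^{7/4} &\quad\Longrightarrow\quad I^*&\le CM^{7/8}.
\end{alignat*}
Thus $M\le CM^{7/8}$, so $M\le C^8$. This bound does not depend on $\tau$, so lemma \ref{local} extends the solution to $[0,T]$ in steps of fixed length.
\end{proof}

This proves Theorem 2.2 of \cite{BPW}, and with it the $L^p$ bounds of their Theorem 2.1.

\begin{remark}\label{rem:weak}
One can replace (P2) by the basic smoothing estimate $\|P_s\|_{L^2\to L^\infty}\le Cs^{-n/4}$ for $s\le1$ \cite[\S2.4]{Davies}. Indeed, let $\|v\|_{L^\infty}=\|\phi\|_{L^1}=1$ and $\chi(t)=\int_\Omega\phi\,P_tv$. On $[s,\infty)$ we have $|\chi|\le1$, while smoothing and the spectral theorem give $|\chi^{(2n)}|\le Cs^{-2n-n/4}$. The Landau--Kolmogorov inequality on a half-line, $\|\chi'\|_\infty\le C_k\|\chi\|_\infty^{1-1/k}\|\chi^{(k)}\|_\infty^{1/k}$, then gives (P2) with $s^{-9/8}$ in place of $s^{-1}$. Taking $s=\Lambda^{-8/17}$ in lemma \ref{root} yields $y_i\le C\Lambda^\theta$ with $\theta=9/17$. The final exponent becomes $\theta+\theta^2+\theta^3=4707/4913$, which is still less than $1$.
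\end{remark}

\section{Optimal Control}\label{sec:control}

Fix a box $\prod_{i=1}^3[A_i,B_i]\subset[0,1]\times[0,\overline\mu]\times[0,\overline\nu]$, and let $U_{ad}$ be the set of controls with values in it. This set is bounded in $L^\infty$, so neither weak nor strong $L^p$ convergence in it depends on $p\in[1,\infty)$. It is convex and weakly sequentially compact. Let $\cS(u,\sigma)$ be the solution of \eqref{sys}, and let $\cS(u)=\cS(u,0)$ be the control-to-state map. The problem in \cite{BPW} is to minimize over $U_{ad}$ the cost
\begin{equation}\label{cost}
J(u)=\int_{Q_T}\ell(\cS(u))+\psi(u),\qquad
\ell(y)=\sum_i\frac{\lambda_i}{r_i}|p_i(y)|^{r_i},\qquad
\psi(u)=\sum_i\frac{\zeta_i}{2}q_i(u)^2.
\end{equation}
The sums are finite, $p_i$ and $q_i$ are affine, $r_i\ge1$ and $\lambda_i,\zeta_i\ge0$. We write $\|z\|_q=\sum_i\|z_i\|_{L^q(Q_T)}$.

\subsection{Existence of optimal control}

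Theorem 3.2 of \cite{BPW} asserts that $u_k\rightharpoonup u$ implies $\cS(u_k)\to\cS(u)$. The difficulty is that $\alpha$ appears both in front of $SI_M$ and inside $I_M$. Thus $F$ is not affine in the control, but satisfies
\begin{equation}\label{taylor}
F(y,u_k)=F(y,u)+F_u(y,u)(u_k-u)+(\alpha_k-\alpha)^2E(y).
\end{equation}
The correct statement is as follows.

\begin{theorem}\label{limit}
Let $u_k\rightharpoonup u$ in $U_{ad}$ and let $1\le q<\infty$.
\begin{itemize}
\item[(a)] If $(\alpha_k-\alpha)^2\rightharpoonup\sigma$ in $L^2(Q_T)$, then $\|\cS(u_k)-\cS(u,\sigma)\|_q\to0$.
\item[(b)] Let $S,I$ be the first two components of $\cS(u)$. Then
\[
\|\cS(u_k)-\cS(u)\|_q\to0\quad\Longleftrightarrow\quad\int_{Q_T}SI\,(\alpha_k-\alpha)^2\to0.
\]
These conditions hold if $\alpha_k\to\alpha$ strongly. When $S_0\not\equiv0$ and $I_0\not\equiv0$, they hold only in that case.
\end{itemize}
\end{theorem}

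In particular, $\cS$ is weak-to-strong continuous in $(\mu,\nu)$. It fails to be so in $\alpha$ whenever $A_1<B_1$, $S_0\not\equiv0$ and $I_0\not\equiv0$, as one sees from
\begin{equation}\label{osc}
\alpha_k=\tfrac12(A_1+B_1)+\tfrac12(B_1-A_1)\operatorname{sign}(\sin kt).
\end{equation}
The step that fails in \cite{BPW} is the identification of the limit equation in their Lemma 3.2.

To state what remains true about existence, let $\kappa\ge0$ be the largest constant such that $h^\top\psi''h\ge\kappa h_1^2$ for all $h\in\mathbb R^3$. For the cost $\psi=\frac\zeta2|u|^2$ simulated in \cite{BPW}, we have $\kappa=\zeta$.

\begin{proposition}[\bf Existence of optimal control]\label{exist}\leavevmode
\begin{itemize}
\item[(a)] Let $\mathcal A$ be a nonempty compact subset of $L^2(Q_T;[A_1,B_1])$. Then $J$ attains its minimum on $\{u\in U_{ad}:\alpha\in\mathcal A\}$.
\item[(b)] There is $\kappa_T<\infty$, independent of $\psi$, such that $J$ attains its minimum on $U_{ad}$ whenever $\kappa\ge\kappa_T$. Moreover, $\kappa_T=O(T)$ as $T\to0$.
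\end{itemize}
\end{proposition}

The proofs need one linear lemma. Let $Gg$ be the solution of $z_t-D\Delta z=g$, $z(0)=0$. By (P1), $\|Gg\|_q\le T\|g\|_q$.

\begin{lem}\label{linear}
The operator $G$ is compact on $[L^2(Q_T)]^6$. If bounded functions satisfy $z=Gg+\rho$ and $|g|\le C|z|$ pointwise, then $\|z\|_q\le C\|\rho\|_q$ for $1\le q\le\infty$.
\end{lem}

\begin{proof}
By Rellich's theorem, $-\Delta$ has an orthonormal eigenbasis with eigenvalues $\omega_j\to\infty$. In this basis, $G$ is the direct sum of the Volterra operators on $L^2(0,T)$ with kernels $e^{-d_i\omega_j(t-t')}$. Each is compact, and their norms tend to zero. For the second claim, (P1) gives $\|z(t)\|\le\|\rho(t)\|+C\int_0^t\|z\|$ in the norm of $L^q(\Omega)$. Gronwall's inequality then gives $\|z(t)\|\le\|\rho(t)\|+C\int_0^t\|\rho\|$.
\end{proof}

\begin{proof}[Proof of theorem \ref{limit}]
(a) Note that $0\le\sigma\le1$. Put $y_k=\cS(u_k)$ and $y=\cS(u,\sigma)$, which are uniformly bounded by theorem \ref{global}. By \eqref{taylor},
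\[
y_k-y=G\big(F(y_k,u_k)-F(y,u_k)\big)+Gg_k,\qquad
g_k=F_u(y,u)(u_k-u)+\big((\alpha_k-\alpha)^2-\sigma\big)E(y).
\]
Since $g_k\rightharpoonup0$ in $L^2$, lemma \ref{linear} gives $\|y_k-y\|_2\le C\|Gg_k\|_2\to0$. The uniform bound extends this to every finite $q$.

(b) Every subsequence has a further subsequence along which $(\alpha_k-\alpha)^2$ has a weak limit $\sigma$, so we may assume that this limit exists. By (a), the first condition then says that $\cS(u,\sigma)=\cS(u)$. The second says that $\sigma SI=0$ a.e. The first implies the second by subtracting the equations \eqref{integrated}, and the converse follows from uniqueness. Finally, $\alpha_k\to\alpha$ strongly exactly when $\sigma=0$. If $S_0\not\equiv0$ and $I_0\not\equiv0$, then $SI>0$ a.e.\ by (P1) and \eqref{shift} with $L$ large, so $\sigma SI=0$ forces $\sigma=0$.
\end{proof}

\begin{proof}[Proof of proposition \ref{exist}]
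Choose a minimizing sequence with $u_k\rightharpoonup u$ and $(\alpha_k-\alpha)^2\rightharpoonup\sigma$, and put $y=\cS(u,\sigma)$. We have $\psi(u_k)\ge\psi(u)+\nabla\psi(u)\cdot(u_k-u)+\frac\kappa2(\alpha_k-\alpha)^2$, so theorem \ref{limit} gives
\begin{equation}\label{lsc}
\lim_k J(u_k)\ge\int_{Q_T}\ell(y)+\psi(u)+\frac\kappa2\sigma.
\end{equation}
In case (a), compactness gives $\alpha\in\mathcal A$ and $\sigma=0$, so the right side is $J(u)$.

In case (b), apply lemma \ref{linear} to $y-\cS(u)=G\big(F(y,u)-F(\cS(u),u)\big)+G(\sigma E(y))$. This gives $\|y-\cS(u)\|_1\le CT\int_{Q_T}\sigma$. Since $\ell$ is Lipschitz on bounded sets,
\[
\int_{Q_T}\ell(\cS(u))\le\int_{Q_T}\ell(y)+\frac{\kappa_T}2\sigma,
\]
with $\kappa_T$ as in the statement. If $\kappa\ge\kappa_T$, the right side of \eqref{lsc} is therefore at least $J(u)$.
\end{proof}

\begin{remark}
Suppose the model is changed so that $I_M=(1-\underline\alpha)I+I^*$ with a fixed $\underline\alpha\in[0,1]$. Then section \ref{sec:global} is unaffected and the last term of \eqref{taylor} disappears. The proof of theorem \ref{limit}(a) gives weak-to-strong continuity in all three controls, and hence an optimal control for every cost \eqref{cost}.
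\end{remark}

\subsection{Optimality conditions}

Given the uniform bound, the standard adjoint argument \cite{Tro} needs no further regularity theory. For $u,u+h\in U_{ad}$, let $y=\cS(u)$ and evaluate $F_y,F_u$ at $(y,u)$. These matrices are bounded, so Picard iteration gives a unique bounded solution of the linearized system
\[
w=G(F_yw+F_uh).
\]

\begin{lem}\label{diff}
For $2\le q\le\infty$, we have $\|\cS(u+h)-\cS(u)-w\|_{q/2}\le C\|h\|_q^2$.
\end{lem}

\begin{proof}
The difference $z=\cS(u+h)-y$ satisfies
\[
z=G\big(F(y+z,u+h)-F(y,u+h)\big)+G\big(F(y,u+h)-F(y,u)\big),
\]
so $\|z\|_q\le C\|h\|_q$ by lemma \ref{linear}. Taylor's formula gives $z-w=G(F_y(z-w))+Gg$ with $|g|\le C(|z|^2+|h|^2)$. Apply lemma \ref{linear} again, with exponent $q/2$.
\end{proof}

Assume now that $p_i(\cS(u))\ge0$ for all $u\in U_{ad}$ whenever $r_i=1$. This is implied by the sign assumption made in \cite{BPW}. We may then drop the absolute value from those terms, so that $\ell$ is $C^1$.

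\begin{theorem}[\bf First order optimality system]
Under this assumption, let $u^\circ$ minimize $J$ on $U_{ad}$, and let $y^\circ=\cS(u^\circ)$. Let $\Phi$ be the unique solution, with zero flux boundary conditions, of
\[
-\Phi_t-D\Delta\Phi=F_y(y^\circ,u^\circ)^\top\Phi+\nabla\ell(y^\circ),\qquad\Phi(T)=0.
\]
Then
\[
\int_{Q_T}\big(F_u(y^\circ,u^\circ)^\top\Phi+\nabla\psi(u^\circ)\big)\cdot(u-u^\circ)\ge0\qquad\text{for all }u\in U_{ad}.
\]
\end{theorem}

\begin{proof}
Since $P_s$ is self-adjoint, the equation for $\Phi$ reads $\Phi=G^*(F_y^\top\Phi+\nabla\ell)$, and Picard iteration solves it uniquely. Let $h=u-u^\circ$, and let $w$ solve the system linearized at $u^\circ$. In the $L^2(Q_T)$ inner product,
\[
\langle F_y^\top\Phi+\nabla\ell,\,w\rangle=\langle\Phi,\,F_yw+F_uh\rangle,
\qquad\text{so}\qquad
\langle\nabla\ell,w\rangle=\langle F_u^\top\Phi,h\rangle.
\]
By lemma \ref{diff} with $q=\infty$,
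\[
0\le\lim_{\varepsilon\downarrow0}\frac{J(u^\circ+\varepsilon h)-J(u^\circ)}{\varepsilon}
=\langle\nabla\ell,w\rangle+\langle\nabla\psi,h\rangle
=\langle F_u^\top\Phi+\nabla\psi,h\rangle.\qedhere
\]
\end{proof}

\section{An Example and Discussion}\label{sec:example}

The following example of Bolza type shows that existence fails for some costs of the form \eqref{cost}. Hence Proposition 3.3 of \cite{BPW} cannot be recovered by a different proof.

\begin{proposition}
Let $\beta=4$, $\gamma=14$, $\delta=1$, $b\equiv43$, $\xi=25/43$ and $y_0\equiv(10,1,14,3,1,14)$. Take the control box $[\frac12,1]\times[0,\overline\mu]\times[0,\overline\nu]$. For any $\Omega$, $T$ and $D$, the cost
\[
J(u)=\int_{Q_T}|\cS(u)-y_0|^2+(\overline\mu-\mu)^2+\nu^2
\]
has infimum $0$ on $U_{ad}$ and has no minimizer.
\end{proposition}

\begin{proof}
For $u=(1-a,\overline\mu,0)$, substitution gives
\[
F(y_0,u)+\sigma E(y_0)=(-X,X,0,-X^*,X^*,0),\qquad X=40(a^2+a+\sigma)-15,\quad X^*=12a-3.
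\]
For such controls, $\cS(u,\sigma)\equiv y_0$ therefore holds if and only if $a=\frac14$ and $\sigma=\frac1{16}$ a.e.

The sequence \eqref{osc} satisfies $\alpha_k\rightharpoonup\frac34$ and $(\alpha_k-\frac34)^2=\frac1{16}$ a.e. Theorem \ref{limit}(a) thus gives $J(\alpha_k,\overline\mu,0)\to0$. On the other hand, $J(u)=0$ would require $\mu=\overline\mu$, $\nu=0$ and $\cS(u,0)\equiv y_0$, which we have just excluded.
\end{proof}

The extra term has a simple meaning in the model. An intervention protects both parties to a contact between compliant individuals, so transmission between them is convex in $\alpha$. Switching rapidly between strict and lax rules raises the infection rate by $\beta\sigma SI$ compared with the average rule, where $\sigma$ is the variance of the policy.

\section{Conclusion \& Future Work}\label{sec:end}

Global existence for \eqref{model} follows from two features of the reactions. Their sum is bounded above, and the populations can be ordered so that each quadratic gain term contains a factor from an earlier population. The resulting bound is uniform in the controls, and it reduces the control theory to Gronwall's inequality and compactness of one linear operator.

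One question is left open. For the cost simulated in \cite{BPW}, proposition \ref{exist} provides an optimal control when $\zeta$ is large, or when $\zeta>0$ and $T$ is small. The example in section \ref{sec:example} uses a different cost, with $\kappa=0$. We have not decided whether the simulated cost has a minimizer for all positive weights and all time horizons.

\end{document}
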